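# The Minimax Rate for Conditional Moment Models with Learned Spectral Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2022) estimate conditional moment models with a learned spectral decomposition of the conditional expectation operator. Their main theorem bounds the $L_2$ error in a compositional torus model and leaves a polynomial gap to the known lower bound. We close this gap. For singular values of order $j^{-p}$, a source condition of order $\beta$, and unknown $\gamma$-Hölder encoders of $D\ge2$ variables, the minimax rate is
$$n^{-\frac{\beta p}{2(\beta+1)p+1}}+n^{-\frac{\gamma}{2\gamma+D}} .$$
The first term is the rate for a known operator. The second is the cost of the representation, and ill-posedness does not amplify it. The result holds for all $p,\gamma>0$ and all $\beta$ above an explicit threshold, which is below one in the range considered previously. Our estimator learns a fixed number of singular functions, obtains the others as products, and adapts to $\beta$ without logarithmic loss.

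## 1 INTRODUCTION

Instrumental variable (IV) regression and proximal causal inference both ask for a function $f_0$ that satisfies
$$\mathbb E(y-f_0(x)\mid z)=0. \tag{1}$$
Solving this *conditional moment model* means inverting the operator $E:f\mapsto\mathbb E(f(x)\mid z=\cdot)$. If the singular functions of $E$ are known, the optimal $L_2$ rate is classical (Chen and Reiss, 2011). For high-dimensional data they have to be learned, and it is natural to ask what this costs.

Wang et al. (2022) study a model in which $x$ and $z$ interact through latent variables on a $d$-dimensional torus. The latent variables are unknown $\gamma$-Hölder functions of observations of dimension at most $D$. Assuming $p>2$, $2\gamma\ge(p-2)D$ and $\beta\ge1$, their main theorem gives
$$\|\hat f_n-f_0\|_2=\tilde O\Big(n^{-\frac{2\alpha(p-2)}{(\alpha+1)(4p+1)}}\Big),\qquad \alpha\in\{1,2\},\ \alpha\le\beta. \tag{2}$$
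This exponent vanishes as $p\downarrow2$, stops improving at $\beta=2$, and never reaches that of the known-operator rate. One reason is that a growing number of singular functions is learned, each with its own network. Another is that a representation error $\epsilon$ enters the bound as $\epsilon^{\alpha/(\alpha+1)}$. Later analyses incur a loss of the second kind as well (Section 5).

We remove both losses and show that the minimax rate is
$$r_n:=n^{-\frac{\beta p}{2(\beta+1)p+1}}+n^{-\frac{\gamma}{2\gamma+D}}. \tag{3}$$
It is polynomially faster than (2) wherever (2) applies. The proof has three parts.

- A penalized contrastive loss of *fixed* rank recovers the latent coordinates, up to a symmetry of the torus, at the rate of supervised regression.
- An IV estimator built from Fourier features of these coordinates inherits their error only *linearly*.
- A new lower bound shows that the second term of (3) is necessary.

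Unlike the estimator behind (2), ours uses the torus structure of the model and its dimension $d$.

Section 2 states the model. Section 3 analyses inversion with approximate coordinates. Section 4 shows how to learn the coordinates and gives the main results. Sections 5 and 6 discuss related work and limitations. Proofs are in the appendix.

## 2 NOTATION AND SETUP

**Notations.** The torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ carries the uniform probability measure and the geodesic distance $|u-u'|$. For $m\in\mathbb Z^d$ let $\chi_m(u)=e^{im\cdot u}$, and let $\mathcal T_\Lambda=\mathrm{span}\{\chi_m:m\in\Lambda\}$. The unit vectors of $\mathbb Z^d$ are $e_1,\dots,e_d$. Function spaces are complex, with $\langle f,g\rangle=\mathbb Ef\bar g$. We write $\|\cdot\|_2$ for the $L_2$ norm under the relevant marginal law and $\|\cdot\|_\otimes$ for the norm under $P_z\otimes P_x$. For torus-valued maps, $\|v-v'\|_2$ is the $L_2$ norm of $|v-v'|$.

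Constants $C,c>0$ may change from line to line. They depend only on the parameters $(d,p,\beta,L)$ below, and also on $(\gamma,D)$ in statements about Hölder encoders.

**The compositional torus model.** Fix $p>0$ and $L\ge1$.

**Assumption 1.** There are independent variables $\bar z,\xi,x_\perp,z_\perp$, with $\bar z$ uniform on $\mathbb T^d$ and $\bar x:=\bar z+\xi$, such that $x$ is a function of $(\bar x,x_\perp)$ and $z$ is a function of $(\bar z,z_\perp)$. There are *encoders* $v_0,w_0$ with $\bar x=v_0(x)$ and $\bar z=w_0(z)$. The coefficients $c_m:=\mathbb E\chi_m(\xi)$ satisfy
$$|c_m|\le L(1+|m|)^{-pd}\quad(m\in\mathbb Z^d),\qquad |c_{e_l}|\ge1/L\quad(l\le d).$$

The encoders, the marginals $P_x,P_z$ and the law of $\xi$ are all unknown. Define $K$ on $L_2(\mathbb T^d)$ by $K\chi_m=c_m\chi_m$. For $F\in L_2(P_x)$ put $F^\flat=\mathbb E(F(x)\mid\bar x=\cdot)$. Conditioning on $(\bar z,z_\perp)$ gives
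$$EF=(KF^\flat)\circ w_0. \tag{4}$$
Thus $E$ has singular values $|c_m|$ and right singular functions $\chi_m\circ v_0$. Moreover $N(t):=\#\{m:|c_m|\ge t\}\le Ct^{-1/p}$.

**Example 1 (two spectra).** Wang et al. describe their model by singular values $\asymp j^{-p}$ and Sobolev source spaces, which corresponds to $|c_m|\asymp(1+|m|)^{-pd}$. The noise law they display is a product, for which $|c_m|\asymp\prod_l(1+|m_l|)^{-pd}$. The two descriptions agree when $d=1$. Assumption 1 covers both for every $d$.

**The source condition.** Let
$$\beta_*:=\frac1{pd}+\frac12\max\Big\{1,\frac1p\Big\}.$$
If $p>2$ then $\beta_*<1$, so the next assumption allows every $\beta$ covered by (2).

**Assumption 2.** Equation (1) holds with $f_0=\bar f\circ v_0$, where $\bar f=\sum_{m:c_m\neq0} f_m\chi_m$ and $\sum|f_m|^2|c_m|^{-2\beta}\le L^2$ for some $\beta>\beta_*$. Also $\mathbb E(e^{y^2/L^2}\mid z)\le3$.

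By (4), the first part says that $f_0\in\mathrm{Ran}(E^*E)^{\beta/2}$, with norm at most $L$. Since $|c_m|\le1$ and $2pd\beta_*\ge d+2$, the Cauchy–Schwarz inequality gives
$$\sum_m|m||f_m|\le C,\qquad L+\sum_m|f_m|\le M:=L+L^{1+\beta_*}\Big(\sum_m(1+|m|)^{-d-2}\Big)^{1/2}. \tag{5}$$

**Encoder models.** We search for the encoders in classes $\mathcal V,\mathcal W$ of measurable maps into $\mathbb T^d$. An infinite class is replaced by a net.

**Assumption 3.** For a known $\delta>0$, we have $\log|\mathcal V|+\log|\mathcal W|+\log n\le n\delta^2$, and
$$\min_{v\in\mathcal V}\|v-v_0\|_2\le\delta,\qquad \min_{w\in\mathcal W}\|w-w_0\|_2\le\delta .$$

**Example 2 (Hölder encoders).** Let $x,z$ lie in unit cubes of dimension at most $D$. Suppose each $e^{iv_{0,l}}$ and $e^{iw_{0,l}}$ has $\gamma$-Hölder norm at most $L$. The set of such maps has sup-norm $\delta$-nets of log-cardinality at most $C\delta^{-D/\gamma}$ (Kolmogorov and Tikhomirov, 1959). Assumption 3 then holds with $\delta\asymp n^{-\gamma/(2\gamma+D)}$.

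Neural networks can be used instead. For $s\le n$, ReLU networks with $O(s\log n)$ nonzero weights approximate the Hölder ball uniformly within $O(s^{-\gamma/D})$, and have $n^{-1}$-nets of log-cardinality $O(s\log^3n)$ (Schmidt-Hieber, 2020, Theorem 5 and Lemma 5). Let $v_l$ be the polar angle of a pair of outputs of such a network, and take $s\asymp n^{D/(2\gamma+D)}$. This gives $\delta=\tilde O(n^{-\gamma/(2\gamma+D)})$.

## 3 STABLE INVERSION WITH APPROXIMATE COORDINATES

Suppose we use learned singular functions down to singular value $t$. A generic perturbation argument turns a feature error $\eta$ into an estimation error $\eta/t$. Balancing this against the bias $t^\beta$ gives $\eta^{\beta/(\beta+1)}$.

This argument ignores that an error in the treatment features reaches the moment equations only after passing through $E$. It is damped before it is amplified. We show that the two effects cancel for features generated by approximate coordinates $v,w$.

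For a finite $\Lambda\subset\mathbb Z^d$, consider the equations in $g\in\mathcal T_\Lambda$
$$\mathbb E\big[(y-g(v(x)))\,\overline{\chi_m(w(z))}\big]=0,\qquad m\in\Lambda. \tag{6}$$
Let $G$ be the matrix of this linear system and $\Pi$ the orthogonal projection onto $\mathcal T_\Lambda$. Put $\mathrm{bias}(t):=(\sum_{|c_m|<t}|f_m|^2)^{1/2}$, which is at most $Lt^\beta$.

**Lemma 1 (Proof in App. A).** *Suppose $\|v-v_0\|_2\le\eta$, $\|w-w_0\|_2\le\eta$, and*
$$\{m:|c_m|\ge2t\}\subset\Lambda\subset\{m:|c_m|\ge t/2\},\qquad \eta\Big(\sum_{m\in\Lambda}|m|^2\Big)^{1/2}\le\frac1{10}. \tag{7}$$
*Then $\|G^{-1}\|\le5/t$, and the solution $g^\circ$ of (6) satisfies*
$$\|g^\circ-\Pi\bar f\|_2\le3\,\mathrm{bias}(2t)+3\eta\sum_m|m||f_m| .$$

The last term contains no factor $1/t$. It remains to learn coordinates with $\eta\le C\delta$.

## 4 LEARNING SPECTRAL COORDINATES FOR CMM

We observe three independent samples of size $n$, as in Wang et al. (2022).

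### 4.1 Recovering the Coordinates at the Regression Rate

Let $\tau=1/(2L)$, $R=(4L^2)^{1/(pd)}$ and $S=\{m:|m|\le R\}$. Then $|c_{e_l}|\ge2\tau$, and $|c_m|\le\tau/2$ outside $S$. The set $S$ does not grow with $n$. Define the compact set
$$\mathcal B=\{b\in\mathbb C^S:\ b_{-m}=\bar b_m,\ |b_m|\le1\text{ for all }m,\ |b_{e_l}|\ge\tau\text{ for all }l\}.$$
For $\theta=(b,v,w)$ with $b\in\mathcal B$, set
$$h_\theta(z,x)=\sum_{m\in S}b_m\chi_m(w(z)-v(x)),\qquad \mathcal L(\theta)=\|h_\theta\|_\otimes^2-2\,\mathbb Eh_\theta(z,x)+2\tau\sum_{m\in S}|b_m| .$$
The first two terms of $\mathcal L$ form the spectral contrastive loss (HaoChen et al., 2021; Wang et al., 2022). The penalty bounds a nuclear norm. It makes the target a soft-thresholded version of $E$, so that no eigengap is needed. Write
$$b^*_m=(1-\tau/|c_m|)_+\,c_m,\qquad\theta_*=(b^*,v_0,w_0),\qquad h_*=h_{\theta_*},$$
and note that $b^*\in\mathcal B$.

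The next result shows that the loss grows quadratically away from the true coordinates and their symmetric copies. It holds globally and requires no regularity of $v,w$.

**Theorem 2 (Proof in App. B.1–B.2).** *For all $b\in\mathcal B$ and all measurable $v,w$, the excess loss $\epsilon(\theta)^2:=\mathcal L(\theta)-\mathcal L(\theta_*)$ is nonnegative. Moreover, there are $u,u'\in\mathbb T^d$ and $U\in GL_d(\mathbb Z)$ with $\|U\|,\|U^{-1}\|\le\sqrt dR$ such that*
$$\|v-(Uv_0+u)\|_2+\|w-(Uw_0+u')\|_2+\|h_\theta-h_*\|_{L_2(P_{zx})}\le C\epsilon(\theta).$$

On the first sample, let $(\hat b,\hat v,\hat w)$ minimize over $\mathcal B\times\mathcal V\times\mathcal W$ the empirical loss
$$\mathcal L_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}h_\theta(z_i,x_j)^2-\frac2n\sum_ih_\theta(z_i,x_i)+2\tau\sum_{m\in S}|b_m|. \tag{8}$$

**Proposition 3 (Proof in App. B.3).** *Under Assumptions 1 and 3, with probability at least $1-n^{-11}$ there are $U,u,u'$ as in Theorem 2 with*
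$$\|\hat v-(Uv_0+u)\|_2+\|\hat w-(Uw_0+u')\|_2\le C\delta .$$

### 4.2 The Estimator

Let
$$t_n=\max\{\delta^{1/\beta_*},n^{-1/2}\}\log n,\qquad J_t=\sqrt dR\,(L/t)^{1/(pd)} .$$
Let $\kappa=\kappa_0M$, where $\kappa_0$ is a universal constant fixed in App. C. A *level* is a number $t=2^{-j}\in[t_n,1]$ with $j$ an integer.

> **Algorithm 1.**
>
> 1. On the first sample, compute $\hat v,\hat w$ by minimizing (8).
> 2. On the second sample, compute $\hat c_m=\frac1n\sum_i\chi_m(\hat v(x_i)-\hat w(z_i))$. For each level $t$, set
> $$\Lambda_t=\{m:|m|\le J_t,\ |\hat c_m|\ge t\},\qquad\hat\sigma_t=t^{-1}\sqrt{(|\Lambda_t|+\log n)/n}.$$
> Let $\mathcal G$ be the set of levels with $\hat\sigma_t\le1/\log n$.
> 3. On the third sample, for each $t\in\mathcal G$, let $\hat g_t$ solve the empirical version of (6) with $(v,w,\Lambda)=(\hat v,\hat w,\Lambda_t)$.
> 4. Let $\hat t\in\mathcal G$ minimize
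> $$\mathrm{crit}(t)=\max_{t'\in\mathcal G,\ t'\le t}\big(\|\hat g_t-\hat g_{t'}\|_2-2\kappa\hat\sigma_{t'}\big)_++2\kappa\hat\sigma_t .$$
> 5. Return $\hat f_n=\mathrm{Re}\,\hat g_{\hat t}\circ\hat v$, clipped to $[-M,M]$. If $\mathcal G$ is empty or a system is singular, return $0$.

The algorithm uses $(d,p,L,\delta)$ but not $\beta$. Here $p$ need only be a lower bound on the true decay exponent.

### 4.3 Results for Conditional Moment Models

We first give an oracle inequality that holds for every admissible noise law and encoder model. Let $\sigma(t)=t^{-1}\sqrt{(N(t/2)+\log n)/n}$.

**Theorem 4 (Proof in App. C).** *Let Assumptions 1–3 hold and $n\ge C$. With probability at least $1-n^{-10}$,*
$$\|\hat f_n-f_0\|_2\le C\big(\mathrm{bias}(2t)+\sigma(t)+\delta\big)$$
*for every level $t$ with $\sigma(t)\le1/\log n$.*

The first two terms are the usual bias and variance bounds for spectral cut-off with a known operator. Learning the representation adds only $\delta$. For Hölder encoders this bound cannot be improved.

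**Theorem 5 (Proof in App. D).** *Let $p,\gamma>0$ and $\beta>\beta_*$. Let $\mathcal P$ be the set of laws that satisfy Assumptions 1 and 2 with encoders as in Example 2. Let $r_n$ be given by (3), and let $n\ge C$.*

*(i) With the nets of Example 2, under every $P\in\mathcal P$ we have $\|\hat f_n-f_0\|_2\le Cr_n$ with probability at least $1-n^{-10}$. With ReLU networks, the same holds with a polylogarithmic factor on the second term of $r_n$.*

*(ii) Suppose $d\le\dim z\le\dim x=D$, $D\ge2$, and $L$ is large enough in terms of $(d,p,\beta,\gamma,D)$. Then, with the infimum over all estimators,*
$$\inf_{\tilde f}\sup_{P\in\mathcal P}\mathbb E\|\tilde f-f_0\|_2^2\asymp r_n^2 .$$

**Remark 1 (comparison with (2)).** The exponent in (2) is strictly below $\alpha p/(2(\alpha+1)p+1)$, and hence below the first exponent in (3). Under the hypotheses of (2), the second exponent in (3) is at least $(p-2)/(2p-2)$, which is more than $3/2$ times the exponent in (2). For instance, take $\beta=2$ and $2\gamma=(p-2)D$. The exponent improves from $4/39$ to $1/4$ at $p=3$, and from $4/21$ to $10/31$ at $p=5$.

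**Remark 2 (when the representation is free).** In the setting of (ii), the known-operator rate is attainable if and only if
$$\frac\gamma D\ge\frac{\beta p}{2p+1}.$$

**Remark 3 (Example 1, continued).** If $pd>1+d/2$, and in particular if $p>2$, our lower bound uses a single known noise law with $c_m\asymp(1+|m|)^{-pd}$. So (3) is also the minimax rate under two-sided decay. For the product spectrum, $N(t)\le Ct^{-1/(pd)}\log^{d-1}(e/t)$. Theorem 4 then gives (3) with $pd$ in place of $p$, up to logarithms. For $p>2$ this rate is optimal as well (App. D.2).

## 5 RELATED WORK

Sun et al. (2024) and Meunier et al. (2025a,b) develop the spectral approach of Wang et al. (2022) for general operators. The bound of Meunier et al. (2025a, Theorem 3) contains the feature error divided by the smallest retained singular value. As explained in Section 3, this yields the power $\beta/(\beta+1)$ of the feature error. Tikhonov-type estimators over general function classes (Bennett et al., 2023; Li et al., 2024; Ghassami et al., 2025) have $L_2$ bounds that are a power, smaller than one, of a critical radius. So do their adaptive versions (Tan and Syrgkanis, 2026). These results apply beyond our model, but within it they are polynomially slower than (3).

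Optimal rates are known for kernel and neural estimators under link conditions that tie $E$ to a kernel or smoothness scale fixed in advance (Meunier et al., 2024; Kim et al., 2025; Kang et al., 2026). Here the scale depends on the unknown encoder, and this produces the second term of (3). The lower bound for the first term is essentially due to Chen and Reiss (2011).

Zimmermann et al. (2021) show that contrastive learning can identify latent variables up to symmetry, and Lyu and Fu (2022) give finite-sample results for nonlinear ICA. Bo et al. (2026) use quadratic growth of a representation loss as a sufficient condition in mediation analysis. Theorem 2 proves such growth for our loss, with an unknown noise law.

Several of our tools are borrowed. Generating eigenfunctions as products is familiar for Koopman operators (Budišić et al., 2012; Monfared et al., 2026). The subgradient argument in App. B.1 comes from nuclear-norm penalization (Koltchinskii et al., 2011). Step 3 of the algorithm is a sieve IV estimator, and Lemma 1 takes the place of the stability condition usually assumed for such estimators (Blundell et al., 2007). Step 2 follows the thresholding of estimated Fourier coefficients in deconvolution (Neumann, 1997). Step 4 is the rule of Goldenshluger and Lepski (2011).

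## 6 DISCUSSION

In the compositional torus model, the costs of inversion and of representation learning add. The result has the following limits.

- We use the group structure of the latent space. We do not claim (3) for general operators, or for the estimator of Wang et al.
- We do not treat $\beta\le\beta_*$. If $\dim z>\dim x$ or $D=1$, the upper bound holds, but we do not show that its second term is necessary.
- Like (2), our guarantee concerns a global minimizer of a nonconvex loss. The constant in Theorem 2 comes from compactness and is not explicit. The algorithm does not use it.

## References

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Blundell, R., Chen, X., and Kristensen, D. (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica*, 75.

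Bo, S., Mukherjee, D., and Ghassami, A. (2026). MediEncoder: Nonlinear representation learning for high-dimensional causal mediation analysis. arXiv:2606.30648.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334.

Budišić, M., Mohr, R., and Mezić, I. (2012). Applied Koopmanism. *Chaos*, 22.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27.

Ghassami, A., Robins, J. M., and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39.

HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.

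Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.

Kang, L., Liu, J., and Shi, J. (2026). Flow-based nonparametric instrumental variables regression: Estimation, inference, and structural gradient recovery. arXiv:2612.22091.

Kim, J., Meunier, D., Gretton, A., Suzuki, T., and Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. *ICLR*.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14.

Koltchinskii, V., Lounici, K., and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 39.

Li, Z., Lan, H., Syrgkanis, V., Wang, M., and Uehara, M. (2024). Regularized DeepIV with model selection. Preprint.

Lyu, Q. and Fu, X. (2022). On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*.

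Meunier, D., Li, Z., Christensen, T., and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. Preprint.

Meunier, D., Moulin, A., Wornbard, J., Kostic, V. R., and Gretton, A. (2025a). Demystifying spectral feature learning for instrumental variable regression. arXiv:2506.10899.

Meunier, D., Wornbard, J., Kostic, V. R., et al. (2025b). Outcome-aware spectral feature learning for instrumental variable regression. arXiv:2512.00919.

Monfared, Z., Malhotra, S., et al. (2026). On the algebra of Koopman eigenfunctions and on some of their infinities. arXiv:2604.21825.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.*, 7.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48.

Sun, H., Moulin, A., Ren, T., Gretton, A., and Dai, B. (2024). Spectral representation for causal estimation with hidden confounders. arXiv:2407.10448.

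Tan, J. and Syrgkanis, V. (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, Z., Luo, Y., Li, Y., Zhu, J., and Schölkopf, B. (2022). Spectral representation learning for conditional moment models. arXiv:2210.16525.

Zimmermann, R. S., Sharma, Y., Schneider, S., Bethge, M., and Brendel, W. (2021). Contrastive learning inverts the data generating process. *ICML*.

# Supplementary Materials

## A Deferred Proofs: Section 3

We prove Lemma 1. From the model we use only (1), (4) and the representation $f_0=\bar f\circ v_0$.

For a trigonometric polynomial $g=\sum g_m\chi_m$, define
$$Bg=\mathbb E(g(v(x))\mid\bar x=\cdot),\qquad Ag=\mathbb E(g(w(z))\mid\bar z=\cdot).$$
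Since $\chi_m$ is $|m|$-Lipschitz, Jensen's inequality gives
$$\|Bg-g\|_2\le\|g\circ v-g\circ v_0\|_2\le\eta\sum_m|m||g_m|, \tag{9}$$
and likewise for $A$ and $w$. For $g\in\mathcal T_\Lambda$, the right side is at most $\|g\|_2/10$ by (7).

By (1) and (4),
$$\mathbb E\,g(v(x))\overline{g'(w(z))}=\langle KBg,Ag'\rangle,\qquad\mathbb E\,y\,\overline{g'(w(z))}=\langle K\bar f,Ag'\rangle. \tag{10}$$
Regard $A,B$ as maps $\mathcal T_\Lambda\to L_2(\mathbb T^d)$. Then $G=A^*KB$, and (6) reads $Gg=A^*K\bar f$.

Let $A_1=\Pi A$, and let $K_1$ be the restriction of $K$ to $\mathcal T_\Lambda$. The operator $K$ commutes with $\Pi$. By (7) and (9),
$$\|K_1^{-1}\|\le\frac2t,\qquad\|K(I-\Pi)\|\le2t,\qquad\|A_1^{-1}\|\le\frac{10}9,\qquad\|A^*(I-\Pi)\|\le\frac1{10}.$$
Hence $T:=K_1^{-1}(A_1^*)^{-1}A^*K(I-\Pi)$ has norm at most $4/9$, and
$$A^*K=A_1^*K_1(\Pi+T).$$
Put $H=(\Pi+T)B$, so that $G=A_1^*K_1H$. On $\mathcal T_\Lambda$ we have $H-I=(\Pi+T)(B-I)$, which has norm below $1/2$. Therefore
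$$\|G^{-1}\|\le5/t,\qquad\|G^{-1}A^*K\|=\|H^{-1}(\Pi+T)\|\le3 .$$
Finally, $g^\circ-\Pi\bar f=G^{-1}A^*K(\bar f-B\Pi\bar f)$. By (7) and (9),
$$\|\bar f-B\Pi\bar f\|_2\le\mathrm{bias}(2t)+\eta\sum_m|m||f_m|. \qquad\blacksquare$$

## B Deferred Proofs: Representation Learning

### B.1 An identity for the excess loss

Set $b^*_m=0$ outside $S$ and $\omega_m=(c_m-b_m^*)/\tau$. Then $|\omega_m|\le1$ for all $m$, and $|\omega_m|\le1/2$ outside $S$. If $b^*_m\ne0$, then $\omega_m=b_m^*/|b_m^*|$. Define the contraction $\Omega:L_2(P_x)\to L_2(P_z)$ by
$$\Omega F=\sum_m\omega_m\langle F,\chi_m\circ v_0\rangle\,\chi_m\circ w_0 .$$
By (4), $E-\tau\Omega$ is the integral operator with kernel $h_*$. Consequently
$$\mathbb Eh_\theta(z,x)=\sum_mb_m\langle\chi_m\circ w,E(\chi_m\circ v)\rangle=\langle h_\theta,h_*\rangle_\otimes+\tau\sum_mb_m\langle\chi_m\circ w,\Omega(\chi_m\circ v)\rangle .$$
Completing the square gives
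$$\mathcal L(\theta)+\|h_*\|_\otimes^2=\|h_\theta-h_*\|_\otimes^2+2\tau\sum_{m\in S}\Big(|b_m|-\mathrm{Re}\,b_m\langle\chi_m\circ w,\Omega(\chi_m\circ v)\rangle\Big). \tag{11}$$
The features have norm one, so every summand is nonnegative. The right side vanishes at $\theta_*$. Thus (11) equals $\epsilon(\theta)^2$, and this quantity is nonnegative.

We also need an upper bound:
$$\epsilon(b^*,v,w)\le C(\|v-v_0\|_2+\|w-w_0\|_2). \tag{12}$$
The first term of (11) is handled by Lipschitz continuity. For a summand with $b_m^*\ne0$, put $F=\chi_m\circ v$ and $F'=\omega_m\chi_m\circ w$. Define $F_0,F_0'$ in the same way from $v_0,w_0$. All four are unit vectors, with $\Omega F_0=F_0'$ and $\Omega^*F_0'=F_0$. The summand is $|b^*_m|$ times
$$1-\mathrm{Re}\langle F',\Omega F\rangle=\tfrac12\|F-F_0\|_2^2+\tfrac12\|F'-F'_0\|_2^2-\mathrm{Re}\langle F'-F_0',\Omega(F-F_0)\rangle .$$
This is at most $\|F-F_0\|_2^2+\|F'-F'_0\|_2^2$, which proves (12).

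### B.2 Proof for Theorem 2

Write $\epsilon=\epsilon(\theta)$. The left side of the claimed inequality is bounded by a constant, so we may assume that $\epsilon$ is below a small constant; otherwise take $U=I$. Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly over $\theta$ and over all laws satisfying Assumption 1. All trigonometric polynomials in this proof have degree at most $C$, so all norms on them are equivalent.

**Step 1: the coordinates are nearly affine.** Let $F\in L_2(P_x)$ be a unit vector at distance $s$ from $\mathcal T_S\circ v_0$. Since $|\omega_m|\le1/2$ outside $S$, we have $\|\Omega F\|_2^2\le1-3s^2/4$, and so $1-\|\Omega F\|_2\ge3s^2/8$. The summand $m=e_l$ of (11) gives
$$\epsilon^2\ge2\tau^2(1-\|\Omega e^{iv_l}\|_2).$$
Hence the projection $P_l\circ v_0$ of $e^{iv_l}$, with $P_l$ in the unit ball of $\mathcal T_S$, satisfies
$$\|e^{iv_l}-P_l\circ v_0\|_2\le C\epsilon,\qquad\text{and therefore}\qquad\big\||P_l|-1\big\|_2\le C\epsilon .$$

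A trigonometric polynomial $P$ with $|P|\equiv1$ has a single frequency. Otherwise $|P|^2$ would have a nonzero coefficient at the difference of the lexicographically largest and smallest frequencies of $P$. By compactness of the unit ball, there are thus $j_l\in S$ and $u_l\in\mathbb R$ such that
$$Q_l:=e^{-iu_l}\chi_{-j_l}P_l=1+o(1)\quad\text{uniformly on }\mathbb T^d .$$
We take $u_l$ to be the argument of the coefficient of $P_l$ at $j_l$. Then $\phi_l:=\mathrm{Im}\,Q_l$ is a real trigonometric polynomial with mean zero and norm $o(1)$.

Let $U$ have rows $j_l$, and write $v=Uv_0+u+\Delta$ with $\Delta(x)\in(-\pi,\pi]^d$. Then $\|e^{i\Delta_l}-Q_l\circ v_0\|_2\le C\epsilon$. For $s\in(-\pi,\pi]$ and $|Q-1|\le1/4$,
$$|s-\mathrm{Im}\,Q|\le14|e^{is}-Q|+|\mathrm{Im}\,Q|^2 .$$
This is immediate if $|e^{is}-Q|\ge1/4$. Otherwise $|e^{is}-1|\le1/2$, so $s=\arcsin(\mathrm{Im}\,e^{is})$. The bound then follows because, on $[-\frac12,\frac12]$, $\arcsin$ is 2-Lipschitz and $|\arcsin a-a|\le a^2$. We conclude that
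$$\|\Delta-\phi\circ v_0\|_2\le C(\epsilon+\|\phi\|_2^2),\qquad\|\Delta\|_2=o(1). \tag{13}$$
The same argument with $\Omega^*$ gives $w=U'w_0+u'+\Delta'$ and a polynomial $\phi'$ with the corresponding properties.

**Step 2: the two matrices are equal and invertible.** Dropping $\Delta,\Delta'$ changes $h_\theta$ by $o(1)$ in $\|\cdot\|_\otimes$. Also $\|h_\theta-h_*\|_\otimes\le\epsilon$ by (11). Hence
$$\Big\|\sum_{m\in S}b_m\chi_m(u'-u)\,\chi_{U'^\top m}(\bar z)\chi_{-U^\top m}(\bar x)-h_*\Big\|_\otimes=o(1). \tag{14}$$
Under $P_z\otimes P_x$, the pair $(\bar z,\bar x)$ is uniform on $\mathbb T^{2d}$. The coefficient of $h_*$ on $\chi_{e_l}(\bar z)\chi_{-e_l}(\bar x)$ has modulus at least $\tau$, so this character occurs in the sum in (14). That is, some $m_l\in S$ has $U^\top m_l=U'^\top m_l=e_l$.

The integer matrix with columns $m_l$ therefore inverts both $U^\top$ and $U'^\top$. So $U=U'\in GL_d(\mathbb Z)$ and $\|U\|,\|U^{-1}\|\le\sqrt dR$.

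Put $q(s)=\sum_mb_m\chi_m(Us+u'-u)$ and $q_*=\sum_mb_m^*\chi_m$. With $s=\bar z-\bar x$,
$$h_\theta=q\big(s+U^{-1}(\Delta'-\Delta)\big),\qquad h_*=q_*(s). \tag{15}$$
Let $\varphi=U^{-1}\phi$ and $\varphi'=U^{-1}\phi'$. By (14) and Step 1,
$$\rho:=\|q-q_*\|_2+\|\varphi\|_2+\|\varphi'\|_2=o(1).$$

**Step 3: the linearization is injective.** The derivatives of $q$ up to order two are bounded by $C$. By (13), (15) and Taylor's formula,
$$\|h_\theta-h_*-\mathcal D(q-q_*,\varphi,\varphi')\|_\otimes\le C(\epsilon+\rho^2), \tag{16}$$
where
$$\mathcal D(\tilde q,\varphi,\varphi')(s,\bar x):=\tilde q(s)+\nabla q_*(s)\cdot\big(\varphi'(\bar x+s)-\varphi(\bar x)\big).$$
We claim that the linear map $\mathcal D$ is injective on triples of trigonometric polynomials in which $\varphi,\varphi'$ have mean zero.

Suppose $\mathcal D(\tilde q,\varphi,\varphi')=0$, and take Fourier coefficients in $\bar x$. Frequency zero gives $\tilde q=0$. For $j\ne0$, let $a,a'\in\mathbb C^d$ be the coefficients of $\varphi,\varphi'$ at $j$. Then
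$$\chi_j\;a'\cdot\nabla q_*=a\cdot\nabla q_* .$$
The spectrum of $a\cdot\nabla q_*$ is $\{m:b^*_m\,(m\cdot a)\ne0\}$. It is finite and symmetric about zero, and so is the spectrum of $a'\cdot\nabla q_*$. The display says that one spectrum is the translate of the other by $j$. A nonempty finite symmetric set has barycentre zero, so both spectra are empty. Since $b^*_{e_l}\ne0$ for all $l$, we get $a=a'=0$. This proves the claim.

The claim holds for every $b^*$ in the compact set $\mathcal B$, and $\mathcal D$ depends continuously on $b^*$. On polynomials of degree at most $C$, its least singular value is therefore at least $c$. Now (16) and $\|h_\theta-h_*\|_\otimes\le\epsilon$ give $c\rho\le C(\epsilon+\rho^2)$. As $\rho=o(1)$, we obtain $\rho\le C\epsilon$.

By (13), $\|\Delta\|_2+\|\Delta'\|_2\le C\epsilon$. By (15), pointwise,
$$|h_\theta-h_*|\le C(\rho+|\Delta(x)|+|\Delta'(z)|).$$
Taking the $L_2(P_{zx})$ norm completes the proof. $\blacksquare$

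### B.3 Proof for Proposition 3

Up to a deterministic term, $\mathcal L_n(\theta)-\mathcal L_n(\theta_*)$ is a U-statistic with kernel $\ell_\theta-\ell_{\theta_*}$, where
$$\ell_\theta\big((z,x),(z',x')\big)=\tfrac12h_\theta(z,x')^2+\tfrac12h_\theta(z',x)^2-h_\theta(z,x)-h_\theta(z',x').$$
The kernel is bounded by $C$. By (11) and Theorem 2, its variance is at most
$$C\big(\|h_\theta-h_*\|^2_\otimes+\|h_\theta-h_*\|^2_{L_2(P_{zx})}\big)\le C\epsilon(\theta)^2 .$$
Bernstein's inequality holds for U-statistics of order two with $\lfloor n/2\rfloor$ in place of $n$ (Hoeffding, 1963, Section 5). So for fixed $\theta$, with probability at least $1-2e^{-s}$,
$$|\mathcal L_n(\theta)-\mathcal L_n(\theta_*)-\epsilon(\theta)^2|\le\tfrac12\epsilon(\theta)^2+Cs/n .$$
Take a union bound over $\mathcal V\times\mathcal W$ and an $n^{-1}$-net of $\mathcal B$, with $s=Cn\delta^2$. Both $\mathcal L$ and $\mathcal L_n$ are $C$-Lipschitz in $b$. Hence, with probability at least $1-n^{-11}$, the display holds for all $\theta\in\mathcal B\times\mathcal V\times\mathcal W$, with last term $C\delta^2$.

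Compare the minimizer $\hat\theta$ with $\theta_1=(b^*,v,w)$, where $v,w$ are the approximations in Assumption 3. By (12),
$$\epsilon(\hat\theta)^2\le3\epsilon(\theta_1)^2+C\delta^2\le C\delta^2 .$$
Theorem 2 now gives the result. $\blacksquare$

## C Proof for Theorem 4

Condition on a first sample for which Proposition 3 holds. Replace $(\bar x,\bar z,\xi)$ by $(U\bar x+u,\ U\bar z+u',\ U\xi+u-u')$. This preserves independence and uniformity, and hence (4). The new coefficients have moduli $|c_{U^\top m}|$ and $|f_{U^\top m}|$. So $N(t)$ and $\mathrm{bias}(t)$ are unchanged, and (5) still holds.

We work in the new coordinates, where
$$\|\hat v-v_0\|_2,\ \|\hat w-w_0\|_2\le\eta:=C\delta,\qquad|c_m|<t\ \text{ for }|m|>J_t .$$
By the definitions of $\beta_*$ and $t_n$, every level $t$ satisfies
$$\eta J_t^{1+d/2}+\eta J_tt^{-1/2}\le C\delta t^{-\beta_*}\le C(\log n)^{-\beta_*}. \tag{17}$$

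**Step 1: the selected frequencies.** Define $A,B$ as in App. A, using $\hat w,\hat v$. By (10), $\mathbb E\hat c_m=\langle KB\chi_m,A\chi_m\rangle$. Expand around $\chi_m$ in both arguments. The two first-order terms each carry a factor $c_m$, so (9) gives
$$|\mathbb E\hat c_m-c_m|\le2\eta|m||c_m|+\eta^2|m|^2 .$$
The number of frequencies with $|m|\le J_{t_n}$ is polynomial in $n$. By Hoeffding's inequality, with probability at least $1-n^{-11}$ all of them satisfy $|\hat c_m-\mathbb E\hat c_m|\le C\sqrt{\log n/n}$. Condition on this event as well.

By (17) and $t\ge n^{-1/2}\log n$, for $n\ge C$ we have
$$|\hat c_m-c_m|\le(|c_m|+t)/4\qquad\text{for every level $t$ and all }|m|\le J_t .$$
For such $m$, $|\hat c_m|\ge t$ implies $|c_m|\ge3t/5$, and $|\hat c_m|<t$ implies $|c_m|<5t/3$. So $\Lambda_t$ satisfies the inclusions in (7). It satisfies the second condition in (7) by (17). In particular $\hat\sigma_t\le\sigma(t)$, and every level in the statement of the theorem belongs to $\mathcal G$.

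**Step 2: a fixed level.** Let $t\in\mathcal G$ and $N_t=|\Lambda_t|$, so that $N_t\le nt^2/\log^2n$. Let $g_t$ be the projection of $\bar f$ onto $\mathcal T_{\Lambda_t}$. Identify polynomials with their coefficient vectors, and put
$$X=\big(\overline{\chi_m(\hat v(x))}\big)_{m\in\Lambda_t},\qquad Z=\big(\overline{\chi_m(\hat w(z))}\big)_{m\in\Lambda_t}.$$
Both vectors have norm $\sqrt{N_t}$. By (9), $\mathbb EXX^*$ and $\mathbb EZZ^*$ have norm at most $1.1^2$.

We have $G=\mathbb EZX^*$. Let $\hat G$ be its empirical version. The centred summands have norm at most $2N_t$ and matrix variance at most $2N_t$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives, with probability at least $1-n^{-12}$,
$$\|\hat G-G\|\le C\Big(\sqrt{\frac{N_t\log n}n}+\frac{N_t\log n}n\Big)\le\frac t{10}.$$
By Lemma 1, $\hat G$ is then invertible and $\|\hat G^{-1}G\|\le2$.

Let $\zeta$ be the centred empirical mean of $Z\,(y-g_t(\hat v(x)))$. We use Talagrand's inequality (Bousquet, 2002) in the following form. Suppose $\zeta$ is a mean of $n$ i.i.d. centred vectors of norm at most $\nu_\infty$, whose variance in each unit direction is at most $\nu^2$. Then, with probability at least $1-e^{-s}$, $\|\zeta\|$ is at most a universal multiple of
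$$\mathbb E\|\zeta\|+\nu\sqrt{s/n}+\nu_\infty s/n .$$

To apply it, truncate $y$ at $\pm4L\sqrt{\log n}$. With probability at least $1-3n^{-15}$ this changes no observation, and it changes the mean by at most $3L\sqrt{N_t}\,n^{-8}$. By Assumption 2 and (5), $\mathbb E(|y-g_t(\hat v(x))|^2\mid z)\le6M^2$, also after truncation. Up to universal factors, we may therefore take
$$\mathbb E\|\zeta\|\le M\sqrt{N_t/n},\qquad\nu=M,\qquad\nu_\infty=M\sqrt{N_t\log n}.$$
With $s=12\log n$, there is thus a universal $\kappa_0$ such that $\|\zeta\|\le\kappa_0Mt\hat\sigma_t/10$ with probability at least $1-2n^{-12}$.

With $g^\circ$ as in Lemma 1, the empirical equations read
$$\hat G(\hat g_t-g_t)=G(g^\circ-g_t)+\zeta .$$
Hence $\|\hat g_t-g_t\|_2\le2\|g^\circ-g_t\|_2+10\|\zeta\|/t$. By Lemma 1 and (5),
$$\|\hat g_t-\bar f\|_2\le\mathsf b_t+\kappa\hat\sigma_t,\qquad\mathsf b_t:=C(\mathrm{bias}(2t)+\delta). \tag{18}$$
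There are $O(\log n)$ levels, so (18) holds for all $t\in\mathcal G$ with probability at least $1-n^{-11}$.

**Step 3: the choice of level.** As $t$ increases, $\mathsf b_t$ is nondecreasing and $\hat\sigma_t$ is nonincreasing. For $t'\le t$, (18) therefore gives $\|\hat g_t-\hat g_{t'}\|_2\le2\mathsf b_t+2\kappa\hat\sigma_{t'}$. Thus $\mathrm{crit}(t)\le2\mathsf b_t+2\kappa\hat\sigma_t$.

The definition of the criterion gives $\|\hat g_t-\hat g_{t'}\|_2\le\mathrm{crit}(t)+\mathrm{crit}(t')$ for all $t,t'\in\mathcal G$. Hence, for each $t\in\mathcal G$,
$$\|\hat g_{\hat t}-\bar f\|_2\le2\,\mathrm{crit}(t)+\|\hat g_t-\bar f\|_2\le5(\mathsf b_t+\kappa\hat\sigma_t).$$
Finally, apply (9) to $\hat g_{\hat t}-g_{\hat t}$ and to $g_{\hat t}$, and use (5):
$$\|\hat g_{\hat t}\circ\hat v-f_0\|_2\le1.1\|\hat g_{\hat t}-g_{\hat t}\|_2+C\delta+\|g_{\hat t}-\bar f\|_2\le2.1\|\hat g_{\hat t}-\bar f\|_2+C\delta .$$
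The last inequality holds because $g_{\hat t}$ is the orthogonal projection of $\bar f$ onto a space containing $\hat g_{\hat t}$. Since $f_0$ is real and $|f_0|\le M$, taking the real part and clipping do not increase the error. The total failure probability is at most $3n^{-11}\le n^{-10}$. $\blacksquare$

## D Proof for Theorem 5

### D.1 The upper bound

Let $t_*=n^{-p/(2(\beta+1)p+1)}$, and let $t$ be the smallest level that is at least $t_*$. Since $N(t)\le Ct^{-1/p}$, for $n\ge C$ we have
$$\sigma(t)\le Ct_*^{-1-1/(2p)}n^{-1/2}=Ct_*^\beta\le1/\log n .$$
Also $t\le2\max\{t_*,t_n\}$ and $n^{-1/2}\log n\le t_*$, so
$$\mathrm{bias}(2t)\le C\big(t_*^\beta+\delta^{\beta/\beta_*}\log^\beta n\big)\le C(t_*^\beta+\delta).$$
The last step uses $\beta>\beta_*$ and the polynomial decay of $\delta$. Theorem 4 and Example 2 give (i). Since $|\hat f_n-f_0|\le2M$, they also give the upper bound in (ii).

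### D.2 The lower bound

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let $P_\varsigma$, $\varsigma\in\{0,1\}^I$, be laws with a common marginal $P_x$ and with targets $f_\varsigma$. Suppose $\|f_\varsigma-f_{\varsigma'}\|_2^2$ is at least $\mu$ times the Hamming distance. Suppose also that laws differing in one bit have Kullback–Leibler divergence at most $1/n$. Then every estimator based on $3n$ observations has maximal squared risk at least a universal multiple of $\mu|I|$.

**Common setup.** For $a>0$, let $\Gamma$ have the Gamma$(a/2,1)$ law. Let $\xi$ be uniform with probability $1/2$. Otherwise, let it be an $N(0,2\Gamma I_d)$ vector reduced modulo $2\pi$. Then
$$c_m=\tfrac12\mathbb Ee^{-\Gamma|m|^2}=\tfrac12(1+|m|^2)^{-a/2}\qquad(m\ne0).$$
The density $k$ of $\xi$ is at least $1/2$, and $\nabla k\in L_2$ if $a>1+d/2$. The bounds in Assumption 1 hold when $a\ge pd$ and $L$ is large.

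In both constructions, $x$ and $z$ are uniform on their cubes and $w_0(z)=2\pi z_{1:d}$. Given $(x,z)$, the outcome $y\in\{-1,1\}$ has mean $(K\bar f)(w_0(z))$. By (4), equation (1) then holds. Below, $\varepsilon>0$ is a small constant.

**The first term.** Take $a=pd$ and $v_0(x)=2\pi x_{1:d}$. Put
$$J=\lceil n^{1/(2(\beta+1)a+d)}\rceil,\qquad I=\{J+1,\dots,2J\}^d,\qquad\lambda=\varepsilon J^an^{-1/2},$$
and $\bar f_\varsigma(u)=\lambda\sum_{m\in I}\varsigma_m\cos(m\cdot u)$.

The squared source norm is at most $C\lambda^2J^{d+2a\beta}\le C\varepsilon^2$. Since $2a\beta>d$, we have $\|K\bar f_\varsigma\|_\infty\le C\varepsilon J^dn^{-1/2}\le1/2$. Changing one bit changes the conditional mean of $y$ by at most $\varepsilon n^{-1/2}$, so the divergence is at most $1/n$. Assouad's lemma with $\mu=\lambda^2/2$ gives the lower bound
$$c\lambda^2J^d\asymp n^{-2\beta p/(2(\beta+1)p+1)} .$$

**The second term.** Take $a=pd$ if $pd>1+d/2$, and $a=d+1$ otherwise. Fix $\bar f(u)=\varepsilon\cos u_1$. We perturb the encoder of $x$ while keeping both $x$ and $\bar x$ exactly uniform.

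Let $J=\lceil C_1n^{1/(2\gamma+D)}\rceil$, with $C_1$ large. Divide $[0,1]^D$ into cubes of side $1/J$ with centres $x^j$. Let $I$ index the cubes contained in $\{1/8\le x_1\le3/8\}$, so that $|I|\asymp J^D$.

Fix a smooth $\psi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/3,\infty)$. For $u\in\mathbb R^D$, let $\Theta_\vartheta(u)$ rotate $(u_1,u_2)$ by the angle $\vartheta\psi(|u|)$. This map rotates every sphere about the origin, so it is a bijection that preserves Lebesgue measure. Define
$$\Phi_\varsigma(x)=x^j+J^{-1}\Theta_{\vartheta\varsigma_j}\big(J(x-x^j)\big)\quad\text{on cube }j\in I,$$
and $\Phi_\varsigma(x)=x$ elsewhere. Set $v_\varsigma=v^\circ\circ\Phi_\varsigma$, where
$$\begin{aligned}&\vartheta=J^{1-\gamma},&&v^\circ(x)=2\pi x_{1:d},&&\text{if }\gamma\ge1,\\&\vartheta=\pi,&&v^\circ(x)=2\pi x_{1:d}+J^{-\gamma}\sin(2\pi Jx_2)\,e_1,&&\text{if }\gamma<1.\end{aligned}$$

*Membership in $\mathcal P$.* Up to null sets, $x\mapsto(v_\varsigma(x),\Phi_\varsigma(x)_{d+1:D})$ is a measure-preserving bijection onto $\mathbb T^d\times[0,1]^{D-d}$. For $\gamma<1$, this holds because the added term is a shear. We define $x$ by applying the inverse map to $(\bar x,x_\perp)$, with $x_\perp$ uniform. Then Assumption 1 holds, and $(z,x)$ has density $k(v_\varsigma(x)-w_0(z))$.

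In both cases, the derivatives of order $r\ge0$ of $v_\varsigma(x)-2\pi x_{1:d}$ are $O(J^{r-\gamma})$. The $\gamma$-Hölder norms are therefore bounded independently of $J$, and the laws belong to $\mathcal P$ for large $L$.

*Divergence.* Changing bit $j$ alters $v_\varsigma$ only on cube $j$, and by at most $CJ^{-\gamma}$. It does not alter the law of $y$ given $(x,z)$. We have $k\ge1/2$ and $\|k(\cdot+s)-k\|_2\le|s|\|\nabla k\|_2$. So the $\chi^2$ divergence, and with it the Kullback–Leibler divergence, is at most
$$2\|\nabla k\|_2^2\,\|v_\varsigma-v_{\varsigma'}\|_2^2\le CJ^{-2\gamma-D}\le1/n .$$

*Separation.* Put $u=J(x-x^j)$, and consider the region $|u|\le1/4$, $u_1\ge0$, $u_2\ge1/8$. It occupies a fixed fraction of cube $j$. On this region, changing bit $j$ changes the first coordinate of $v_\varsigma$ by
$$2\pi J^{-1}\big((1-\cos\vartheta)u_1+u_2\sin\vartheta\big)\quad\text{if }\gamma\ge1,$$
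and by
$$|2J^{-\gamma}\sin(2\pi u_2)-4\pi u_1/J|\quad\text{if }\gamma<1 .$$
Both quantities are at least $cJ^{-\gamma}$ for large $J$. That coordinate stays in $[\pi/6,5\pi/6]$, where the slope of the cosine has modulus at least $1/2$. The cubes are disjoint, so the targets $f_\varsigma=\bar f\circ v_\varsigma$ are separated with $\mu=cJ^{-2\gamma-D}$.

Assouad's lemma gives the lower bound $cJ^{-2\gamma}\asymp n^{-2\gamma/(2\gamma+D)}$. Together with the first term, this proves (ii). $\blacksquare$

**The product spectrum (Remark 3).** Let $p>2$, and give $\xi$ independent coordinates, each with the one-dimensional law above and $a=pd$. Its density is bounded below and has a square-integrable gradient, so the proof of the second term applies with different constants. For the first term, take $I=\{J+1,\dots,2J\}e_1$ and $J=\lceil n^{1/(2(\beta+1)a+1)}\rceil$. The same computation bounds the squared risk below by $cn^{-2\beta pd/(2(\beta+1)pd+1)}$.
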